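# SLICING REGRESSION: A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR A FIXED NUMBER OF SLICES

Claude

*Autonomous unpublished manuscript*

Let $y$ depend on $\mathbf x$ only through $\mathbf x'\beta$ and an independent error. Duan and Li (1991) showed that the slicing regression estimate of the direction of $\beta$ is consistent and asymptotically normal, and found its asymptotic covariance matrix. Their result requires fixed slices, an elliptically symmetric $\mathbf x$, a positive principal eigenvalue and finiteness of the moments appearing in the covariance matrix. We give a short, complete proof under these assumptions, and also under the conditional moment conditions which they allow in place of elliptical symmetry.

The eigenvector equation and the normalization combine into one exact equation for the estimation error, whose coefficient matrix tends to the identity. The law of large numbers, the central limit theorem and Slutsky's theorem finish the proof. No eigenvector perturbation theory, delta method or expansion of a matrix inverse is needed. The three terms in the variance factor of Duan and Li come from a single weighted squared residual.

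*Key words and phrases.* Asymptotic normality, elliptical symmetry, single-index model, sliced inverse regression.

## 1. Introduction

Suppose that we observe $n$ independent copies of $(y,\mathbf x)$, where $\mathbf x\in R^d$, $d\ge2$, and

$$y=g(\alpha+\mathbf x'\beta,\varepsilon),\qquad \varepsilon\text{ independent of }\mathbf x. \tag{1.1}$$

The regressor has mean $\mu$ and a finite, nonsingular covariance matrix $\Sigma$. The unknown function $g$ absorbs the length of $\beta$, so we take $\beta'\Sigma\beta=1$. The index $t=(\mathbf x-\mu)'\beta$ then has mean zero and variance one.

Duan and Li (1991) estimate the direction of $\beta$ by averaging $\mathbf x$ within slices of $y$ and taking the principal eigenvector of a weighted covariance matrix of these averages. Li (1991) treats several indices. The main result of Duan and Li is the asymptotic theory in their Theorems 4.1, 4.2 and 4.2′. We reprove these theorems, keeping their numbering.

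The derivations known to us first approximate a random matrix and then transfer the approximation to its eigenvector. The sketch in Duan and Li [(1991), Appendix C] replaces the estimated matrix by one of rank one and maximizes the resulting criterion, a step which needs a perturbation bound to be complete. It then expands the inverse sample covariance matrix and the normalization, and calls for two covariance matrices and a cross-covariance matrix. Saracco (1997) and Gannoun and Saracco (2003) prove a limit theorem for the whole matrix and pass to its eigenelements by results such as those of Tyler (1981). Prendergast (2005) and Prendergast and Smith (2019) obtain influence functions by differentiating the inverse square root of the covariance matrix, the standardized matrix and its eigenvectors. Hsing and Carroll (1992) and Zhu and Ng (1995) let the number of slices grow, a case we do not consider.

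Can the matrix approximation be skipped? The eigenvector equation expresses the estimate through a linear combination of the slice averages, with random coefficients. Once the component along $\beta$ is removed, every slice average is of order $n^{-1/2}$. We therefore need only the limits of the coefficients, and those follow from consistency. The remaining component of the error is determined exactly by the normalization.

The ingredients have precedents. Chen and Li (1998) interpreted sliced inverse regression as least squares on a transformed response and gave standard errors for it. Closest to our starting point, Lin, Zhao and Liu (2019) used the sample eigenvector equation to construct an artificial response, for which they proved convergence rates of the lasso. Solving an eigenvector equation jointly with its normalization is classical; see, e.g., Anderson (1963) and Magnus (1985). Residual-based covariance formulas for least squares under an unknown link appear in Brillinger (1983). Our contribution is to combine these ideas into the identity (3.4), from which the limit distribution can be read directly.

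Section 2 proves the two facts we need about the design, and Section 3 derives the identity. The theorems are stated in Section 4 and their proofs are completed in the Appendix.

The design condition of Duan and Li is the following:

(DC.1) The law of $\Sigma^{-1/2}(\mathbf x-\mu)$ is invariant under orthogonal transformations.

Their Remarks 2.2 and 4.1 replace it by two weaker conditions, under which we shall work:

(DC.1′) $E(\mathbf x\mid t)$ is an affine function of $t$.

(DC.1″) $\operatorname{Cov}(\mathbf x\mid t)=a(t)(\Sigma-\Sigma\beta\beta'\Sigma)$ for some scalar function $a$.

## 2. Inverse regression

We say that the problem is in *standard coordinates* when $\mathbf x$ has been replaced by $\Sigma^{-1/2}(\mathbf x-\mu)$ and $\beta$ by $\Sigma^{1/2}\beta$. This leaves $t$, $a$ and the design conditions unchanged. In these coordinates $\mu=\mathbf 0$, $\Sigma=I$ and $|\beta|=1$, and we write

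$$\mathbf x=t\beta+\mathbf z,\qquad \mathbf z=Q\mathbf x,\qquad Q=I-\beta\beta'.$$

LEMMA 2.1. *Condition* (DC.1) *implies* (DC.1′) *and* (DC.1″). *In standard coordinates, model* (1.1) *and* (DC.1′) *give*

$$E(\mathbf z\mid t,y)=\mathbf 0. \tag{2.1}$$

*If* (DC.1″) *also holds, then*

$$E(\mathbf z\mathbf z'\mid t,y)=a(t)Q,\qquad E[a(t)]=1. \tag{2.2}$$

PROOF. Use standard coordinates and an orthonormal basis beginning with $\beta$. Under (DC.1), the law of $(t,\mathbf z)$ is unchanged when the $d-1$ coordinates of $\mathbf z$ are permuted or any one of them changes sign. Given $t$, these coordinates thus have zero means, zero cross moments and a common second moment $a(t)$. This proves the first claim.

Under (DC.1′), the affine function $E(\mathbf z\mid t)$ has intercept $E(\mathbf z)=\mathbf 0$ and slope $E(\mathbf zt)=Q\beta=\mathbf 0$. Since $\varepsilon$ is independent of $(t,\mathbf z)$ and $y$ is a function of $(t,\varepsilon)$, the law of $\mathbf z$ given $(t,y)$ is its law given $t$. This yields (2.1) and, with (DC.1″), the first part of (2.2). The second part follows from $E(\mathbf z\mathbf z')=Q$. □

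REMARK 2.1. These facts are standard; see Cambanis, Huang and Simons (1981) for conditional moments of elliptical laws. Equation (2.1) gives $E(\mathbf x\mid y)=\beta E(t\mid y)$, which is Theorem 2.1 of Duan and Li in standard coordinates.

## 3. Slicing regression

We define the estimate in the original coordinates. Fix a partition $s_1,\dots,s_H$ of the range of $y$ with $p_h=P(y\in s_h)>0$. Write $1_h$ for the indicator of $y\in s_h$ and $E_n$ for the sample average. Put

$$\hat p_h=E_n(1_h),\qquad \hat\xi_h=E_n(\mathbf x1_h)/\hat p_h,\qquad k_h=E(t\mid y\in s_h),$$

and let $\hat\xi=[\hat\xi_1,\dots,\hat\xi_H]$ and $\mathbf k=(k_1,\dots,k_H)'$. The slices are combined by a fixed $H\times H$ weight matrix $W$, subject to two conditions:

(DC.2) $W$ is symmetric and nonnegative definite, and $W\mathbf 1=\mathbf 0$.

(DC.3) $\lambda=\mathbf k'W\mathbf k>0$.

Let $M$ be either $\Sigma$ or the sample covariance matrix $\hat\Sigma$. Duan and Li call these the *nonignorant* and the *ignorant* case, respectively. Set

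$$\hat\Gamma=\hat\xi W\hat\xi',\qquad \hat\lambda=\max_{\mathbf b\ne\mathbf 0}\frac{\mathbf b'\hat\Gamma\mathbf b}{\mathbf b'M\mathbf b}. \tag{3.1}$$

The estimate $\hat\beta$ is any measurable choice of maximizer, scaled so that

$$\hat\beta'M\hat\beta=1,\qquad \hat\beta'M\beta\ge0. \tag{3.2}$$

Almost surely, for all large $n$, no slice is empty and $M$ is positive definite. The definition of $\hat\beta$ on other samples is immaterial.

Because $W\mathbf 1=\mathbf 0$, translating $\mathbf x$ does not change $\hat\Gamma$. Passing to standard coordinates therefore multiplies both $\hat\Gamma$ and $M$ on each side by $\Sigma^{-1/2}$. It preserves $\hat\lambda$ and replaces $\hat\beta$ by $\Sigma^{1/2}\hat\beta$. We may thus carry out all proofs in standard coordinates. On returning to the original ones, covariance terms $Q$ and $\beta\beta'$ become $\Sigma^{-1}-\beta\beta'$ and $\beta\beta'$.

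LEMMA 3.1. *In standard coordinates, consider any sample with no empty slice, $M$ positive definite and $\hat\lambda>0$. Define*

$$\hat{\mathbf v}=W\hat\xi'\hat\beta/\hat\lambda,\qquad G=\left[Q+\tfrac12\beta(\hat\beta+\beta)'\right]M. \tag{3.3}$$

*Then*

$$G(\hat\beta-\beta)=Q\hat\xi\hat{\mathbf v}-QM\beta-\tfrac12(\beta'M\beta-1)\beta. \tag{3.4}$$

PROOF. A maximizer in (3.1) satisfies $\hat\Gamma\hat\beta=\hat\lambda M\hat\beta$, that is, $M\hat\beta=\hat\xi\hat{\mathbf v}$. This and (3.2) give

$$QM(\hat\beta-\beta)=Q\hat\xi\hat{\mathbf v}-QM\beta,\qquad (\hat\beta+\beta)'M(\hat\beta-\beta)=1-\beta'M\beta. \tag{3.5}$$

Add $\beta/2$ times the second equation to the first. □

REMARK 3.1. Identity (3.4) is an exact counterpart of approximations (C.2) and (C.2′) of Duan and Li. Both $G$ and $\hat{\mathbf v}$ depend on $\hat\beta$, but only their limits will be used.

## 4. Asymptotic theory

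The theorems are stated in the original coordinates, for the slices and the estimate defined in Section 3.

### 4.1. Consistency

THEOREM 4.1. *Under* (1.1), (DC.1′), (DC.2) *and* (DC.3), *and for either choice of $M$, we have $\hat\beta\to\beta$ and $\hat\lambda\to\lambda$ almost surely.*

In particular, the angle between $\hat\beta$ and $\beta$ tends to zero, and the inequality in (3.2) is eventually strict.

### 4.2. Asymptotic distribution

Let $\mathbf u=W\mathbf k$, so that $\lambda=\mathbf u'\mathbf k$, and define the step function

$$\phi(y)=\frac{u_h}{\lambda p_h}\qquad\text{for }y\in s_h. \tag{4.1}$$

THEOREM 4.2. *Under* (1.1), (DC.1′), (DC.1″), (DC.2) *and* (DC.3), *the estimate with $M=\Sigma$ satisfies*

$$\sqrt n(\hat\beta-\beta)\to_{\mathscr L}N\big(\mathbf 0,\;A(\Sigma^{-1}-\beta\beta')\big),\qquad A=E[a(t)\phi(y)^2].$$

THEOREM 4.2′. *In addition to the conditions of Theorem* 4.2, *suppose that $B=E[a(t)t^2]$ and $T=\frac14\operatorname{Var}(t^2)$ are finite. Then the estimate with $M=\hat\Sigma$ satisfies*

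$$\sqrt n(\hat\beta-\beta)\to_{\mathscr L}N\big(\mathbf 0,\;S(\Sigma^{-1}-\beta\beta')+T\beta\beta'\big),\qquad S=E\big[a(t)(\phi(y)-t)^2\big].$$

By Lemma 2.1, all three theorems hold with (DC.1) in place of (DC.1′) and (DC.1″). To recover the constants in the form given by Duan and Li, put $a_h=E[a(t)\mid y\in s_h]$ and $c_h=E[a(t)t\mid y\in s_h]$. Summing over slices and expanding the square give

$$A=\frac{\sum_h a_hu_h^2/p_h}{(\mathbf u'\mathbf k)^2},\qquad C:=E[a(t)\phi(y)t]=\frac{\sum_h u_hc_h}{\mathbf u'\mathbf k},\qquad S=A+B-2C.$$

These are their formulas (4.7) and (4.9).

REMARK 4.1. Duan and Li leave implicit that $p_h>0$ and that $B$ and $T$ are finite. Their formulas are undefined otherwise, so no restriction has been added.

REMARK 4.2. For normal $\mathbf x$ we have $a\equiv1$. Since $E[\phi(y)t]=1=E(t^2)$, the variable $\phi(y)-t$ is the residual from projecting $\phi(y)$ on $t$. The gain $S=A-1$ from using $\hat\Sigma$, noted by Duan and Li, is thus an instance of Pythagoras' theorem.

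### 4.3. Estimated weights and another normalization

Remarks 4.2 and 4.3 of Duan and Li give two variants, which follow from the same argument.

COROLLARY 4.3. (i) *Replace $W$ in* (3.1) *by a random matrix $\hat W$ which satisfies* (DC.2) *and tends to $W$ in probability. Under their respective assumptions, Theorems* 4.2 *and* 4.2′ *remain true, and Theorem* 4.1 *holds in probability.*

(ii) *Under the conditions of Theorem* 4.2 *and $B<\infty$, take $M=\hat\Sigma$ in* (3.1) *but normalize with $\Sigma$ in* (3.2). *Then*

$$\sqrt n(\hat\beta-\beta)\to_{\mathscr L}N\big(\mathbf 0,\;S(\Sigma^{-1}-\beta\beta')\big).$$

## APPENDIX

**Technical proofs.** We use standard coordinates throughout.

PROOF OF THEOREM 4.1. By (2.1) and the strong law, almost surely $\hat\xi\to\beta\mathbf k'$ and $M\to I$. Hence $\hat\Gamma\to\lambda\beta\beta'$, and $|\hat\beta|\to1$ by (3.2). Comparing $\hat\beta$ with $\beta$ in (3.1) gives

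$$\lambda(\beta'\hat\beta)^2+o(1)=\hat\lambda\ \ge\ \frac{\beta'\hat\Gamma\beta}{\beta'M\beta}=\lambda+o(1).$$

As $\lambda>0$ and $|\beta'\hat\beta|\le|\hat\beta|$, it follows that $(\beta'\hat\beta)^2\to1$ and $\hat\lambda\to\lambda$. The sign convention in (3.2) forces $\beta'\hat\beta\to1$, so $|\hat\beta-\beta|^2=|\hat\beta|^2-2\beta'\hat\beta+1\to0$. □

PROOF OF THEOREMS 4.2 AND 4.2′. The limits just obtained, inserted in (3.3), give

$$G\to Q+\beta\beta'=I,\qquad \hat v_h/\hat p_h\to u_h/(\lambda p_h). \tag{A.1}$$

Each $\mathbf z1_h$ is square integrable and has mean zero by (2.1), so $E_n(\mathbf z1_h)=O_p(n^{-1/2})$. Therefore

$$Q\hat\xi\hat{\mathbf v}=\sum_{h=1}^H\frac{\hat v_h}{\hat p_h}E_n(\mathbf z1_h)=E_n[\mathbf z\phi(y)]+o_p(n^{-1/2}). \tag{A.2}$$

If $M=I$, the other two terms on the right of (3.4) vanish. If $M=\hat\Sigma$, with divisor $n$ or $n-1$, then $M=E_n(\mathbf x\mathbf x')+O_p(n^{-1})$. Up to that error, $QM\beta=E_n(\mathbf zt)$ and $\beta'M\beta=E_n(t^2)$. Thus (3.4) reads

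$$G\sqrt n(\hat\beta-\beta)=\sqrt n\,E_n(\psi)+o_p(1), \tag{A.3}$$

where

$$\psi=\begin{cases}\mathbf z\,\phi(y), & M=I,\\[2pt] \mathbf z\,(\phi(y)-t)-\tfrac12(t^2-1)\beta, & M=\hat\Sigma.\end{cases}$$

The vector $\psi$ is square integrable: $\phi$ is bounded, and in the second case $E(|\mathbf z|^2t^2)=(d-1)B$ and $T$ are finite. Now condition on $(t,y)$. By (2.1) and $E(t^2)=1$, we have $E(\psi)=\mathbf 0$, and the two summands in the second case are uncorrelated. By (2.2), the covariance matrix of $\psi$ is $AQ$ in the first case and $SQ+T\beta\beta'$ in the second. Since $G\to I$, the central limit theorem and Slutsky's theorem applied to (A.3) prove both results. □

PROOF OF COROLLARY 4.3. (i) The reduction to standard coordinates and Lemma 3.1 apply with $\hat W$ in place of $W$. Every subsequence has a further subsequence along which $\hat W\to W$ almost surely, and along it the proof of Theorem 4.1 is unchanged. Hence that theorem and (A.1) hold in probability, which suffices for (A.2) and (A.3).

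(ii) For large $n$, the new estimate is the old one divided by its length, so it tends to $\beta$. Define $\hat{\mathbf v}$ from the new estimate. The first equation in (3.5) still holds, and the second becomes $(\hat\beta+\beta)'(\hat\beta-\beta)=0$. We obtain (3.4) without its last term, with $G=Q\hat\Sigma+\frac12\beta(\hat\beta+\beta)'\to I$. Then (A.3) holds with $\psi=\mathbf z(\phi(y)-t)$, whose covariance matrix is $SQ$. □

REMARK A.1. For $W=\operatorname{diag}(\mathbf p)-\mathbf p\mathbf p'$, where $\mathbf p=(p_1,\dots,p_H)'$, we have $\phi=k_h/\lambda$ on $s_h$. The second form of $\psi$ then agrees with the rank-one case of the influence function in Prendergast and Smith [(2019), equation (18)].
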